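# Approximate convexity of the image of a positive definite quadratic map via the second derivative test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi:\mathbb R^n\to\mathbb R^k$ be a map whose coordinates are positive definite quadratic forms, and let $a$ be a probability vector in the convex hull of its image. Barvinok proved that the image contains a probability vector $b$ with relative entropy $D(a\|b)\le 4.8$, and that convex combinations of $m$ points of the image achieve $D(a\|b)<15/\sqrt m$. We give one short proof of both results, using only the second derivative test and the Cauchy–Schwarz inequality. The idea is to minimize the relative entropy with its two arguments exchanged. The proof yields the stronger inequality $D(a\|b)+D(b\|a)\le 2/m$, in which $2/m$ is the best bound independent of $n$ and $k$.

## 1. Introduction

Fix positive definite quadratic forms $q_1,\dots,q_k$ on $\mathbb R^n$ and put
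$$\psi(x)=\bigl(q_1(x),\dots,q_k(x)\bigr).$$
The cone $\psi(\mathbb R^n)$ need not be convex, and one may ask how far it can be from its convex hull. Every non-zero point of that convex hull has positive coordinates. We call such a point a *probability vector* if its coordinates sum to 1. For probability vectors $a$ and $b$, the *relative entropy* is
$$D(a\|b)=\sum_{i=1}^k a_i\ln\frac{a_i}{b_i}.$$
It is non-negative, since $\ln t\le t-1$.

Barvinok [Ba13] proved the following theorem with $4.8$ in place of $2$.

**(1.1) Theorem.** *Suppose that $q_1,\dots,q_k$ are positive definite. For every probability vector $a\in\operatorname{conv}\psi(\mathbb R^n)$ there is a probability vector $b\in\psi(\mathbb R^n)$ with*
$$D(a\|b)\le 2.$$

He also obtained the bound $D(a\|b)<15/\sqrt m$ when $b$ is allowed to be a convex combination of $m$ points of the image. Since $D(b\|a)\ge0$ and $2/m<15/\sqrt m$, both of his results are contained in the next statement.

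**(1.2) Theorem.** *Suppose that $q_1,\dots,q_k$ are positive definite. For every probability vector $a\in\operatorname{conv}\psi(\mathbb R^n)$ and every integer $m\ge1$, some convex combination $b$ of at most $m$ points of $\psi(\mathbb R^n)$ is a probability vector satisfying*
$$D(a\|b)+D(b\|a)\le\frac2m.$$

The proof in [Ba13] represents $a$ by a positive semidefinite matrix, rounds that matrix with Gaussian vectors, and controls the outcome by moment and tail estimates. The simplest earlier proof of Theorem 1.1 that we know is due to Yuan and Parrilo [YP21, Sections 2.4 and 4]. They keep the matrix representation and the Gaussian rounding, but work with expectations alone. They bound the expected logarithm of a quadratic form by diagonalizing it, using concavity in the eigenvalues, and evaluating logarithmic moments of chi-squared distributions. This gives the optimal constant in Theorem 1.1, namely $\gamma+\ln2\approx1.27$, where $\gamma$ is Euler's constant. We do not recover that constant.

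Our proof needs no semidefinite relaxation, diagonalization, random vectors or integrals, and it treats all $m$ at once. We choose $b$ so as to make the *reversed* quantity $D(b\|a)$ small. The second derivative test then gives a linear inequality valid on $\psi(\mathbb R^n)$. That inequality, evaluated at $a$, is Theorem 1.2.

Second-order optimality conditions are an established tool for the low-rank factorizations of Burer and Monteiro [BM03]; see [Mo16] and [M+17] for approximation bounds obtained from them. Closest to our argument is the work of McRae on phase retrieval [Mc25a], [Mc25b], which uses the same perturbation and the same Cauchy–Schwarz step. In particular, the optimality conditions in Lemma 2.1 below are a special case of those in [Mc25b, Lemma 1], which covers a general class of convex losses and is applied there to the quartic, amplitude and Poisson losses. We derive the case we need directly, in a few lines. Our contribution is the choice of the reversed entropy as the loss, and the observation that this choice proves Barvinok's theorems. Remark 2.2 explains why the choice matters.

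The whole proof is in Sections 2 and 3. Section 4, on which nothing else depends, shows that the bound in Theorem 1.2 is sharp.

## 2. An unconstrained optimization problem

We write $q_i(x,y)$ for the symmetric bilinear form with $q_i(x,x)=q_i(x)$.

**(2.1) Lemma.** *Let $q_1,\dots,q_k$ be positive definite, let $a_1,\dots,a_k>0$ and let $m\ge1$ be an integer. There is a point $c=\psi(x_1)+\dots+\psi(x_m)$ with positive coordinates such that the numbers $\lambda_i=\ln(a_i/c_i)$ satisfy*
$$\sum_{i=1}^k\lambda_ic_i=0\tag{2.1.1}$$
*and*
$$\sum_{i=1}^k\lambda_iq_i(y)\le\frac2m\sum_{i=1}^kq_i(y)\quad\text{for all }y\in\mathbb R^n.\tag{2.1.2}$$

*Proof.* Let $f_i(u)=u\ln(u/a_i)-u$, with $f_i(0)=0$, and consider
$$F(x_1,\dots,x_m)=\sum_{i=1}^kf_i\bigl(q_i(x_1)+\dots+q_i(x_m)\bigr),\qquad x_1,\dots,x_m\in\mathbb R^n.$$
Each $f_i$ is continuous on $[0,\infty)$, is negative for small $u>0$, and tends to $+\infty$ as $u\to\infty$. Since the forms are positive definite, $F$ attains its minimum at some $(x_1,\dots,x_m)\ne0$. The point $c=\sum_j\psi(x_j)$ has positive coordinates, and
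$$f_i'(c_i)=-\lambda_i,\qquad f_i''(c_i)=1/c_i.$$

Multiplying all the $x_j$ by $\sqrt t$ replaces $c$ by $tc$. Hence $\sum_if_i(tc_i)$ has derivative zero at $t=1$, which is (2.1.1).

Now replace a single $x_j$ by $x_j+ty$. Then $c_i$ becomes $c_i+2t\,q_i(x_j,y)+t^2q_i(y)$. The second derivative of $F$ at $t=0$ is non-negative, so
$$0\le\sum_{i=1}^k\left(\frac{4q_i(x_j,y)^2}{c_i}-2\lambda_iq_i(y)\right)\le\sum_{i=1}^k\left(\frac{4q_i(x_j)}{c_i}-2\lambda_i\right)q_i(y),$$
where we used the Cauchy–Schwarz inequality $q_i(x_j,y)^2\le q_i(x_j)\,q_i(y)$. Sum over $j=1,\dots,m$. Since $\sum_jq_i(x_j)=c_i$, we get $0\le\sum_i(4-2m\lambda_i)\,q_i(y)$, which is (2.1.2). $\square$

**(2.2) Remark.** For general smooth convex $f_i$, the same computation gives McRae's inequality
$$\sum_{i=1}^k\Bigl(f_i'(c_i)+\frac2m\,c_if_i''(c_i)\Bigr)q_i(y)\ge0.$$
Minimizing $D(a\|b)$ itself corresponds to the Poisson loss $f_i(u)=u-a_i\ln u$. The coefficient of $q_i(y)$ is then $1-(1-2/m)\,a_i/c_i$, so for $m=1$ and $m=2$ the inequality says nothing. With the reversed entropy, $-f_i'(c_i)$ is exactly the logarithm that we want to bound, and $c_if_i''(c_i)=1$.

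## 3. Proof of Theorems 1.1 and 1.2

*Proof.* Apply Lemma 2.1 to the coordinates of $a$. Inequality (2.1.2) is linear in $\psi(y)$, so it holds on all of $\operatorname{conv}\psi(\mathbb R^n)$. At the point $a$ it reads
$$\sum_{i=1}^k\lambda_ia_i\le\frac2m.$$
Let $s=c_1+\dots+c_k$ and take the probability vector
$$b=\frac cs=\frac1m\sum_{j=1}^m\psi\Bigl(\sqrt{m/s}\;x_j\Bigr).$$
Then $\ln(a_i/b_i)=\lambda_i+\ln s$. We have $\sum_i(a_i-b_i)=0$ and, by (2.1.1), $\sum_i\lambda_ib_i=0$. Therefore
$$D(a\|b)+D(b\|a)=\sum_{i=1}^k(a_i-b_i)(\lambda_i+\ln s)=\sum_{i=1}^k\lambda_ia_i\le\frac2m.$$
This proves Theorem 1.2. For $m=1$ we have $b\in\psi(\mathbb R^n)$, and Theorem 1.1 follows from $D(b\|a)\ge0$. $\square$

## 4. Sharpness of Theorem 1.2

The example below uses squares of linear forms spread evenly over the sphere, as does the one in [YP21, Section 5] for $m=1$ and the one-sided distance.

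**(4.1) Proposition.** *For every integer $m\ge1$ and every $\epsilon>0$ there are $n$, $k$, positive definite forms $q_1,\dots,q_k$ on $\mathbb R^n$ and a probability vector $a\in\operatorname{conv}\psi(\mathbb R^n)$ such that*
$$D(a\|b)+D(b\|a)>\frac2m-\epsilon$$
*for every probability vector $b$ that is a convex combination of at most $m$ points of $\psi(\mathbb R^n)$.*

*Proof.* The left-hand side equals $\sum_ia_ih(b_i/a_i)$, where $h(t)=(t-1)\ln t$ is convex and non-negative. Let $W$ be the average of the squares of $m$ independent standard Gaussian variables. Its density $p(t)$ is proportional to $t^{m/2-1}e^{-mt/2}$, so $(tp)'=\frac m2(1-t)p$. Integration by parts gives
$$\mathbf E\,h(W)=-\frac2m\int_0^\infty(tp)'\ln t\,dt=\frac2m.$$
By monotone convergence, some maximum $g$ of finitely many tangent lines of $h$, including the zero tangent at $t=1$, satisfies $\mathbf E\,g(W)>2/m-\epsilon$. The function $g$ is convex and $L$-Lipschitz for some $L$, and $0\le g\le h$.

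Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^{n-1}$. Under $\sigma$, the variable $W_n=\frac nm(u_1^2+\dots+u_m^2)$ converges to $W$ in distribution as $n\to\infty$. Since $g$ is continuous and non-negative, we can fix $n>m$ with
$$\mathbf E\,g(W_n)>\frac2m-\epsilon.\tag{4.1.1}$$
Partition the sphere into Borel sets $U_1,\dots,U_k$ of positive measure and diameter at most $\delta$, and put
$$q_i(x)=n\int_{U_i}\langle u,x\rangle^2\,d\sigma(u),\qquad a_i=\sigma(U_i).$$
These forms are positive definite and their sum is $\|x\|^2$. The vector $a$ is the average of $\psi$ over an orthonormal basis, so it lies in the convex hull of the image.

Any $b$ as in the statement can be written as $\sum_{j=1}^m\psi(x_j)$ with $\sum_j\|x_j\|^2=1$. Then $b_i/a_i$ is the average over $U_i$ of the function $w(u)=n\sum_j\langle u,x_j\rangle^2$, which is $2n$-Lipschitz on the sphere. Hence
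$$\sum_{i=1}^ka_ih(b_i/a_i)\ge\sum_{i=1}^ka_ig(b_i/a_i)\ge\int g(w)\,d\sigma-2nL\delta.$$
In suitable orthonormal coordinates, $w=n\sum_{j=1}^m\mu_ju_j^2$ with $\sum_j\mu_j=1$. The average of $w$ over the cyclic permutations of $u_1,\dots,u_m$ is $W_n$. These permutations preserve $\sigma$, so convexity gives $\int g(w)\,d\sigma\ge\mathbf E\,g(W_n)$. By (4.1.1), the claim holds once $\delta$ is small enough, and the choice of $\delta$ does not depend on $b$. $\square$
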